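# The Capacity of One-Bit Consensus: How Much Is a Negotiated Code Worth?

Claude

*Autonomous unpublished manuscript*

## Abstract

One-bit consensus couples personalized models by requiring their $m$-dimensional sketches to share a sign code. All of its communication is spent on choosing that code, although a code fixed in advance would cost nothing. We determine what the choice buys for linear clients with independent isotropic data. A fixed code lets each client interpolate $d-m/2$ samples in dimension $d$. If client $k$ holds $\varepsilon_km/2$ further samples and each $\varepsilon_k$ is small, a suitable code exists precisely when $\varepsilon$ lies, asymptotically, in a Euclidean ball. Its radius $P_*$ is the ground-state energy of an explicit mixed $p$-spin glass, and is strictly smaller than the counting bound. In particular, $K$ random subspaces of $\mathbb R^m$ begin to share an orthant at dimension $\frac m2\big(1-(P_*+o(1))/\sqrt K\big)$. We also give a polynomial-time protocol that reaches more than a quarter of this radius in one round of one-bit messages.

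## 1 Introduction

Personalized federated learning asks clients to agree on less than a whole model. In pFed1BS (Cheng et al., 2026) they align the signs of random sketches. FICO (Anonymous, 2027) makes this a constraint: every sketch $Hw_k$ must lie in the cell of a common code $v$, which is optimized together with the models. FICO's analysis gives stationarity within the selected cell but does not compare cells. This leaves a basic question: *how much more data can the clients fit because the code is negotiated rather than fixed?*

For a fixed code, the relevant theory is classical. A random subspace meets a given orthant once its dimension passes $m/2$ (Wendel, 1962; Cover, 1965). For a negotiated code, $K$ independent subspaces must meet *some* common orthant, which is a nonconvex problem. Counting codes, as Mitchison and Durbin (1989) did for multilayer networks, gives a necessary condition. Already for $K=2$ the problem is the storage problem of a tree parity machine, studied with the replica method by Barkai et al. (1990). We know of no earlier determination of even the order of the gain as $K$ grows.

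Spin-glass ground states give the leading correction in sparse Max-Cut (Dembo et al., 2017) and in random Max-CSPs (Jones et al., 2023). There each constraint reads boundedly many bits, and the objective is a sum. Here each constraint is a linear program involving all $m$ bits, and every constraint must hold.

Our proof builds on several existing ideas. We measure feasibility by the distance to ill-posedness (Renegar, 1995; Amelunxen and Lotz, 2014), and compare with a Gaussian field by the interpolation of Nourdin et al. (2014). As in Montanari and Richard (2016), message passing matches a Gaussian comparison bound. The main additional step is a stability estimate strong enough to control each client separately after optimizing over all $2^m$ codes.

This paper makes three contributions:

- **The capacity region.** We show that the feasible small overloads form a Euclidean ball, and we identify its radius $P_*$.
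- **A gap below counting.** We prove $P_*<1.151$, whereas counting gives $\sqrt{2\ln2}\approx1.177$.
- **A one-round protocol.** A single biased majority vote attains radius $0.32$.

## 2 Problem Formulation

Client $k\in\{1,\dots,K\}$ has features $X_k\in\mathbb R^{N_k\times d}$ and labels $Y_k\in\mathbb R^{N_k}$. Fix a sketch $H\in\mathbb R^{m\times d}$ and a margin $\tau>0$. A *zero-loss consensus* consists of a code $v\in\{\pm1\}^m$ and models $w_k$ such that

$$X_kw_k=Y_k,\qquad v\odot Hw_k\succeq\tau\mathbf 1,\qquad k=1,\dots,K.\tag{1}$$

These are the feasible points of FICO's problem that have zero empirical squared loss. We define the *load* $\varepsilon_k\in(-1,1)$ by

$$N_k=d-\frac m2+\frac{\varepsilon_km}2+o(m).\tag{2}$$

Write $C_v=\{s:v\odot s\succeq0\}$ for the orthant of $v$, and $q_{uv}=\langle u,v\rangle/m$ for the overlap of two codes. The following reduction is proved in Appendix D.1, under the assumptions of Appendix B.

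**Lemma 1.** *Each of the families $L_k=H\ker X_k$ and $L_k^+=H\{w:X_kw\in\mathbb RY_k\}$ consists of independent uniformly random subspaces, of dimensions $(1-\varepsilon_k)m/2+o(m)$. A code $v$ admits a solution of (1) if every $L_k$ meets $\operatorname{int}C_v$, and only if every $L_k^+$ does.*

By the Wendel–Cover formula, a fixed code therefore works with high probability if all loads are negative, and fails if any load is positive. A union bound over codes excludes consensus when $\|\varepsilon_+\|_2>\sqrt{2\ln2}$, where $\varepsilon_+$ is the coordinatewise positive part.

## 3 Proposed Method

To exceed the fixed-code limit, start from the public code $\mathbf 1$. Let $P_k$ be the orthogonal projection onto $L_k$. Client $k$ uploads

$$\sigma_k=\operatorname{sign}\Big(P_k\mathbf 1-\tfrac1m\langle\mathbf 1,P_k\mathbf 1\rangle\mathbf 1\Big).\tag{3}$$

For positive loads with $\|\varepsilon\|_2\le0.32$, the server sets $a=\varepsilon/0.32$ and broadcasts

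$$V_j=\operatorname{sign}\Big(0.85+\sum_ka_k\sigma_{kj}+\nu_j\Big),\qquad \nu_j\overset{\rm iid}\sim N(0,\,1.01-\|a\|_2^2).\tag{4}$$

This is a dithered version of FICO's server rule, with $0.85$ as the switching penalty. The total communication is $2Km$ bits. Appendix A lists the procedure.

## 4 Theoretical Analysis

For $q\in[-1,1]$, define

$$\xi(q)=\max_{|r|\le1}\Big\{\frac{2q}\pi\Big[(1+2r^2)\arcsin r+3r\sqrt{1-r^2}\Big]-2r^2\Big\}=\frac8{\pi^2}q^2+\frac{32}{3\pi^4}q^4+\cdots.\tag{5}$$

Let $Z$ be the centered Gaussian field on $\{\pm1\}^m$ with $\mathbb EZ(u)Z(v)=m\,\xi(q_{uv})$, and set

$$P_*=\lim_{m\to\infty}\frac1m\mathbb E\max_vZ(v).$$

Appendix D.2 shows that the field and the limit exist, and that

$$\sqrt2\,P_{\rm SK}\le P_*\le\tfrac12+\ln\big(2\Phi(\sqrt3)\big)<1.151.\tag{6}$$

Here $\Phi$ is the normal distribution function and $P_{\rm SK}$ is the Sherrington–Kirkpatrick ground-state constant. Its accepted numerical value, $0.7632$, puts the left side at $1.079$.

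**Theorem 1 (Capacity region).** *For every $\gamma>0$ there is $\varepsilon_0>0$ such that, for every $K$, under Assumptions A1–A3 with $\max_k\varepsilon_k\le\varepsilon_0$,*

$$\lim_{m\to\infty}\mathbb P(\text{a zero-loss consensus exists})=\begin{cases}1,&\|\varepsilon_+\|_2\le P_*-\gamma,\\0,&\|\varepsilon_+\|_2\ge P_*+\gamma.\end{cases}$$

**Theorem 2 (One round).** *There is $\varepsilon_0>0$ such that, for every $K$, under Assumptions A1–A3 with $0<\varepsilon_k\le\varepsilon_0$ and $\|\varepsilon\|_2\le0.32$, Algorithm 1 returns a zero-loss consensus with probability tending to one.*

Both proofs are in Appendix C. Table 1 specializes the results to equal loads. Its first two rows are dimension counts for generic labels.

**Table 1:** Samples interpolated per client, as $m\to\infty$ and then $K\to\infty$.

| Shared object | Capacity |
|---|---|
| Whole model | $d/K$ |
| Real-valued sketch | $d-m+m/K$ |
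| Fixed code | $d-m/2$ |
| Code after one vote (Theorem 2) | at least $d-m/2+0.16\,m/\sqrt K$ |
| Best code (Theorem 1) | $d-m/2+(P_*/2+o(1))\,m/\sqrt K$ |

For an individual client, the benefit of negotiation vanishes as the federation grows. In aggregate it is large: choosing $m$ shared bits accommodates $\Theta(m\sqrt K)$ extra samples, while choosing $m$ shared real numbers accommodates only $m$.

## 5 Conclusion

Negotiating the code enlarges the capacity of one-bit consensus by a Euclidean ball of loads with a spin-glass radius, and one vote achieves a constant fraction of that radius. As with Cover's capacity, the result measures the expressiveness of the constraint on unrelated tasks. It does not address generalization on related tasks or the trajectory of FICO. The exact threshold for small $K$ and the best radius attainable in polynomial time are not determined here.

## A Algorithm

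**Algorithm 1: One-round consensus**

1. Each client computes and uploads the signs (3).
2. The server broadcasts the code (4).
3. Each client solves its linear program (1) with $v=V$.

## B Assumptions and Tools for the Analysis

**Assumption A1 (Sketch).** $H$ is fixed, and $HH^\top$ is a positive multiple of $I_m$. This includes subsampled Hadamard sketches.

**Assumption A2 (Data).** The pairs $(X_k,Y_k)$ are independent. Almost surely $X_k$ has rank $N_k$ and $Y_k\ne0$. For every orthogonal $O$, the pair $(X_kO,Y_k)$ has the law of $(X_k,Y_k)$. Standard Gaussian features qualify, with either random labels or independent isotropic teachers.

**Assumption A3 (Loads).** $K$ and $\varepsilon$ are fixed, and (2) holds as $m\to\infty$.

Gaussian vectors and matrices have independent $N(0,1)$ entries unless stated otherwise. "W.h.p." means with probability tending to one. The Gaussian width of $T$ is $\mathrm w(T)=\mathbb E\sup_{y\in T}\langle g,y\rangle$. Besides Gaussian concentration and isoperimetry, we use five results.

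**(T1) Wendel–Cover.** A uniform $p$-dimensional subspace meets a given open orthant with probability $\mathbb P(\mathrm{Bin}(m-1,\frac12)\le p-1)$.

**(T2) Gordon (1988).** For compact sets $S,T$ of unit vectors and a Gaussian matrix $A$,
$$\mathbb E\min_{x\in S}\max_{y\in T}y^\top Ax\ge\mathrm w(T)-\mathrm w(S).$$

**(T3) Covariance identity** (see Nourdin et al., 2014). Let $A,A'$ be independent and Gaussian, and put $A_t=tA+\sqrt{1-t^2}A'$. For Lipschitz $f,h$,
$$\operatorname{Cov}(f(A),h(A))=\int_0^1\mathbb E\langle\nabla f(A_t),\nabla h(A)\rangle\,dt.$$

**(T4) State evolution** (Berthier et al., 2020, Theorem 1). Let $B\in\mathbb R^{m\times n}$ have independent $N(0,1/m)$ entries, with $m/n$ tending to a positive constant. Take deterministic, uniformly Lipschitz maps $e_i,g_i$, with $e_0$ constant and $g_{-1}=0$, and iterate
$$r^i=Be_i(h^i)-\mathsf b_ig_{i-1}(r^{i-1}),\qquad h^{i+1}=B^\top g_i(r^i)-\mathsf d_ie_i(h^i).$$
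Define independent centered Gaussian families $(\hat r^i)$ and $(\hat h^i)$, with i.i.d. coordinates, by the coordinate covariances
$$\operatorname{Cov}(\hat r^i,\hat r^j)=\lim\tfrac1m\mathbb E\langle e_i(\hat h^i),e_j(\hat h^j)\rangle,\qquad\operatorname{Cov}(\hat h^{i+1},\hat h^{j+1})=\lim\tfrac1m\mathbb E\langle g_i(\hat r^i),g_j(\hat r^j)\rangle.$$
Set $\mathsf b_i=\mathbb E\operatorname{div}e_i(\hat h^i)/m$ and $\mathsf d_i=\mathbb E\operatorname{div}g_i(\hat r^i)/m$. Suppose these limits exist and are finite for all input covariances, and the resulting variances are positive. Then every uniformly pseudo-Lipschitz function of finitely many iterates equals its Gaussian expectation up to $o_{\mathbb P}(1)$.

**(T5) Parisi formula** (Auffinger and Chen, 2017). For a polynomial $\xi=\sum_{j\ge2}c_jq^j$ with $c_j\ge0$,
$$\lim\tfrac1m\mathbb E\max Z=\inf_\nu\Big\{\Theta_\nu(0,0)-\tfrac12\int_0^1t\xi''(t)\nu(t)\,dt\Big\}.$$
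Here $\nu\ge0$ is nondecreasing, right-continuous and integrable on $[0,1)$, and $\partial_t\Theta_\nu=-\frac12\xi''(\partial_x^2\Theta_\nu+\nu(\partial_x\Theta_\nu)^2)$ with $\Theta_\nu(1,x)=|x|$.

## C Capacity Theorems and Proofs

We first deduce Theorem 1 from Lemma 2, and then prove Theorem 2 directly. Lemma 2 follows from Lemmas 3–6 in Appendix D.

### C.1 The Capacity Region

Let $S_v$ be the set of unit vectors in $C_v$. For $A\in\mathbb R^{m\times p}$ with $p<m$, define

$$D_v(A)=\min_{y\in S_v}\|A^\top y\|,\qquad R_v(A)=\min_{\|x\|=1}\operatorname{dist}(Ax,C_v),\qquad M_v=D_v-R_v.$$

By Gordan's alternative, $D_v>0$ exactly when the range of $A$ meets $\operatorname{int}C_v$, and then $R_v=0$. Thus $M_v>0$ characterizes feasibility.

Both $D_v$ and $R_v$ are 1-Lipschitz. So is $M_v$, because a segment joining the disjoint open sets $\{D_v>0\}$ and $\{R_v>0\}$ passes through a common zero.

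For Gaussian $A$ with $p=(1-\varepsilon)m/2+o(m)$, put

$$F(v)=\sqrt{8m}\,\big(M_v(A)-\mathbb EM_v(A)\big),\qquad\lambda(\varepsilon)=2(1-\sqrt{1-\varepsilon}).$$

The mean does not depend on $v$. For $0<\varepsilon<1$ we have $\varepsilon\le\lambda(\varepsilon)\le\varepsilon(1+\varepsilon)$.

**Lemma 2 (Response of one client).**

*(a) For $0<\varepsilon<1$, $\sqrt{8m}\,\mathbb EM_v=-\lambda(\varepsilon)m+o(m)$.*

*(b) For every $\delta>0$ there are $\varepsilon_1,b_0>0$ with the following property. Let $0<\varepsilon\le\varepsilon_1$ and $0\le b\le b_0$, and let $U$ be a random function of $v$ independent of $A$. Let $\langle\cdot\rangle$ average over independent codes $u,v$ drawn with weights proportional to $e^{bF+U}$. Then for all large $m$, uniformly in $b$ and $U$,*

$$\Big|\tfrac1m\mathbb E\langle F(v)\rangle-b\,\mathbb E\langle1-\xi(q_{uv})\rangle\Big|\le\delta b.\tag{C.1}$$

*Proof of Theorem 1.* By Lemma 1, it suffices to treat the ranges of independent Gaussian matrices $A_k$. Let $F_k$ be their fields. By Lemma 2(a), a client with positive load accepts $v$ exactly when

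$$F_k(v)/m>\lambda(\varepsilon_k)+o(1),\tag{C.2}$$

where the error is deterministic and independent of $v$. Choose

$$\beta=8/\gamma,\qquad\delta=\gamma/(24\beta),\qquad\varepsilon_0=\min\{\varepsilon_1,\ \gamma/8,\ \gamma b_0/(4\beta)\}.$$

For $b\in\mathbb R^K$, let $f_m(b)=\frac1m\ln\sum_v\exp\sum_kb_kF_k(v)$. The Lipschitz bound gives $\operatorname{Var}f_m(b)\le8\|b\|^2/m$ and $\ln2\le\mathbb Ef_m(b)\le\ln2+4\|b\|^2$.

**Step 1: Compare with the Gaussian field.** Take $b\in[0,b_0]^K$ and loads in $(0,\varepsilon_1]$. With $Z$ independent, consider the Hamiltonian $\sqrt s\sum_kb_kF_k+\sqrt{1-s}\,\|b\|Z$. Gaussian integration by parts shows that its expected normalized free energy has derivative

$$\frac1{2m\sqrt s}\sum_kb_k\mathbb E\langle F_k\rangle-\frac{\|b\|^2}2\mathbb E\langle1-\xi(q_{uv})\rangle.$$

By (C.1), this has absolute value at most $\delta\|b\|^2/2$. Hence

$$\|b\|P_*-\tfrac\delta2\|b\|^2-o(1)\le\mathbb Ef_m(b)\le\|b\|P_*+\ln2+\tfrac\delta2\|b\|^2+o(1).\tag{C.3}$$

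**Step 2: Exclude loads outside the ball.** Discard clients with nonpositive load, and take $b=\beta\varepsilon/\|\varepsilon\|\in[0,b_0]^K$. If some code is accepted by everyone, (C.2) gives $f_m(b)\ge\beta(P_*+\gamma)-o(1)$. But (C.3) gives $\mathbb Ef_m(b)\le\beta(P_*+\gamma/4)+o(1)$. By the variance bound, w.h.p. no such code exists.

**Step 3: Bound each client's share.** Now suppose $\|\varepsilon_+\|\le P_*-\gamma$. Deleting columns and adding clients only make consensus harder. We may therefore assume that $0<\varepsilon_k\le\varepsilon_0$ and $\|\varepsilon\|=P_*-\gamma/2$.

For $b\in(0,b_0)^K$, write $Q=\mathbb E\langle1-\xi(q_{uv})\rangle$ under the Hamiltonian $\sum_kb_kF_k$. Its Gibbs measure has entropy at most $m\ln2$, so (C.1) yields

$$\|b\|^2(Q+\delta)\ge\tfrac1m\sum_kb_k\mathbb E\langle F_k\rangle\ge\mathbb Ef_m(b)-\ln2.$$

Combine this with (C.3) and apply (C.1) again. For every $k$ and large $m$,

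$$\partial_k\mathbb Ef_m(b)\ge b_k(Q-\delta)\ge b_k\Big(\frac{P_*}{\|b\|}-\frac{\ln2}{\|b\|^2}-3\delta\Big).\tag{C.4}$$

The point $b^\circ=\beta\varepsilon/\|\varepsilon\|$ lies in $(0,b_0/2]^K$. Since $P_*<2$, the right side of (C.4) at $b^\circ$ is at least

$$\varepsilon_k\frac{P_*-\gamma/4}{P_*-\gamma/2}>\varepsilon_k(1+\gamma/8)\ge\lambda(\varepsilon_k).$$

These strict inequalities persist in a neighborhood of $b^\circ$.

**Step 4: Satisfy all clients at once.** The functions $\mathbb Ef_m$ are convex and locally uniformly bounded. Every subsequence thus has a further subsequence converging locally uniformly to a convex function $f$. Choose a differentiability point $b$ of $f$ in the neighborhood above. Gradients converge at $b$, so there are numbers $\ell_k$ with $\lambda(\varepsilon_k)<\ell_k<\partial_kf(b)$.

With $\mathbf e_k$ the $k$-th basis vector, Markov's inequality gives

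$$\big\langle\mathbb 1\{F_k\le m\ell_k\}\big\rangle\le\exp\big(m[f_m(b-s\mathbf e_k)-f_m(b)+s\ell_k]\big).$$

For small fixed $s>0$, the bracket converges in probability to a negative number. A Gibbs sample therefore satisfies all $K$ conditions (C.2) w.h.p. The subsequence was arbitrary, so the theorem follows. □

### C.2 Consensus in One Round

*Proof of Theorem 2.* Since $K$ is fixed, it suffices to show that one given $L=L_k$ meets $\operatorname{int}C_V$ w.h.p. Put $p=\dim L$ and $\alpha=(1-\varepsilon_k)/2$.

We use the projection $\Pi_v(x)=(x+v\odot|x|)/2$ onto $C_v$. For standard normals $G,N$ with correlation $r$, we also use the standard integrals

$$\begin{aligned}\psi(r)&:=\mathbb E|GN|=\tfrac2\pi\big(\sqrt{1-r^2}+r\arcsin r\big),\\ \omega(r)&:=\mathbb E[\operatorname{sign}(G)N|N|]=\tfrac2\pi\big(\arcsin r+r\sqrt{1-r^2}\big).\end{aligned}\tag{C.5}$$

**Step 1: Condition on the messages.** By rotation invariance, $P_k\mathbf 1$ is a positive multiple of $z=\mu_m\mathbf 1+\zeta$. Here $\zeta$ is uniform on the sphere of radius $\sqrt m$ in $\mathbf 1^\perp$, and $\mu_m\to\mu=\sqrt{\alpha/(1-\alpha)}$ in probability. The message is $\operatorname{sign}\zeta$.

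Let $n=\mathbf 1-\mu_m\zeta$, which is orthogonal to $z$, and let $E=\{z,n\}^\perp$. Conditionally on all the vectors $P_l\mathbf 1$ and on the dither, $L=\mathbb Rz\oplus L'$, where $L'$ is a uniform $(p-1)$-dimensional subspace of $E$.

**Step 2: Compute the client's influence.** Let $g\in\mathbb R^m$ be an independent Gaussian vector. Each client's $\zeta$ can be generated by centering and normalizing a Gaussian vector, which changes $o_{\mathbb P}(m)$ signs. The empirical law of $(\zeta_j,g_j,V_j)$ therefore converges in probability, with second moments, to that of a triple $(\zeta_0,g_0,V_0)$. In this triple $\zeta_0$ and $g_0$ are standard normal, $g_0$ is independent of $(\zeta_0,V_0)$, and

$$\mathbb E[V_0\mid\zeta_0]=q+\theta\operatorname{sign}\zeta_0.$$

Here $q=\mathbb EV_0$ and $\theta=\mathbb P(|0.85+W|<a_k)$, where $W$ is the dither plus the other clients' weighted independent signs.

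As $\varepsilon_0\to0$, the density of $W$ converges uniformly to that of $N(0,1.01)$. This follows from Lindeberg's theorem, since $W$ contains an independent $N(0,0.01)$ summand. Uniformly over admissible $K$, $\varepsilon$ and $k$, we obtain

$$q\to q_0=2\Phi\Big(\frac{0.85}{\sqrt{1.01}}\Big)-1\approx0.6023,\qquad\frac\theta{a_k}\to\frac2{\sqrt{1.01}}\Phi'\Big(\frac{0.85}{\sqrt{1.01}}\Big)>0.555.$$

**Step 3: Construct a certificate.** Let $s(r)=\Pi_V(r\zeta+\sqrt{1-r^2}\,g)$. Its limiting coordinate is $S=(N+V_0|N|)/2$, where $N=r\zeta_0+\sqrt{1-r^2}\,g_0$. By (C.5),

$$\mathbb ES=\frac q{\sqrt{2\pi}},\qquad\mathbb ES\zeta_0=\frac{r+\theta\psi(r)}2,\qquad\mathbb ES^2=\mathbb ESN=\frac{1+\theta\omega(r)}2.$$

For small $\varepsilon_0$, the strictly decreasing function $\mathbb ES-\mu\mathbb ES\zeta_0$ has a root $r^\circ$ close to $q_0\sqrt{2/\pi}$. By the intermediate value theorem, w.h.p. there is $r_m=r^\circ+o_{\mathbb P}(1)$ such that $s=s(r_m)$ is orthogonal to $n$. Evaluate $S$ at $r^\circ$ from now on. Since $1+\mu^2=1/(1-\alpha)$,

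$$\tfrac1m\|P_Es\|^2\to\mathbb ES^2-\frac{(\mathbb ES\zeta_0)^2}{1-\alpha},\qquad\tfrac1m\langle g,P_Es\rangle\to\mathbb ESg_0>0.$$

We have $\omega(q_0\sqrt{2/\pi})>0.587$ and $0.555\cdot0.587>0.32$. For small $\varepsilon_0$ this gives $\theta\omega(r^\circ)>\varepsilon_k$, that is, $\mathbb ES^2>1-\alpha$. Cauchy–Schwarz then yields

$$(\mathbb ESg_0)^2+(\mathbb ES\zeta_0)^2\ge(\mathbb ESN)^2>(1-\alpha)\mathbb ES^2.$$

So the limiting squared cosine between $g$ and $P_Es$ exceeds $1-\alpha$. For some $\alpha'<\alpha$, w.h.p. $g$ is within $\sqrt{\alpha'm}$ of the ray through $P_Es$.

**Step 4: Exclude dual vectors.** Let $T$ be the set of unit vectors in the cone $P_E(C_V\cap z^\perp)$. For $y\in C_V\cap z^\perp$, we have $\langle P_Es,P_Ey\rangle=\langle s,y\rangle\ge0$. Thus $\sup_{y\in T}\langle-g,y\rangle\le\sqrt{\alpha'm}$ w.h.p. Concentration in $g$ gives $\mathrm w(T)\le\sqrt{\alpha'm}+O(1)$ w.h.p.

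Realize $L'$ as the range of a Gaussian matrix $B$ with $p-1$ columns in $E$. By (T2) and concentration, $\min_{y\in T}\|B^\top y\|>0$ w.h.p. Every $y\in C_V\cap L^\perp$ then satisfies $P_Ey=0$, so it is a multiple of $n$.

On the coordinates with $\zeta_j<0$ we have $n_j>0$, while $V_j$ takes both signs w.h.p. because $|q-\theta|<1$. Hence $C_V\cap L^\perp=\{0\}$, and Gordan's alternative finishes the proof. □

## D Supporting Lemmas and Proofs

### D.1 Reduction to Random Subspaces

*Proof of Lemma 1.* By A2, the two subspaces of $\mathbb R^d$ to which $H$ is applied are uniform, of dimensions $d-N_k$ and $d-N_k+1$. For large $m$, $H$ is almost surely injective on them. By A1, each $O\in O(m)$ satisfies $OH=HO'$ for some $O'\in O(d)$, so the images are uniform.

A solution of (1) gives $Hw_k\in L_k^+\cap\operatorname{int}C_v$. Conversely, suppose $w\in\ker X_k$ and $Hw\in\operatorname{int}C_v$. Adding a large multiple of $w$ to any interpolant solves (1) for client $k$. □

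### D.2 The Covariance Function

Put $k_q(r)=(r+q\psi(r))/2$. Since $\psi'=\frac2\pi\arcsin$, the map $r\mapsto t^2k_q(r)$ sends $[-1,1]$ into itself and strictly decreases distances, for all $t\in[0,1]$ and $|q|\le1$. By compactness, its iterates converge to a unique fixed point $\rho(t,q)$, which is continuous in $(t,q)$. Define

$$\kappa(t,q)=t\,k_q(\rho(t,q))^2.$$

**Lemma 3.** *We have $8\int_0^1\kappa(t,q)\,dt=\xi(q)$. The function $\xi$ is an even power series with nonnegative coefficients, with $\xi(0)=0$, $\xi(1)=1$ and $\xi'(1)=3$. The limit $P_*$ exists and satisfies (6).*

*Proof.* Let $\Psi(r)=\int_0^r\psi$. The objective in (5) is $4q\Psi(r)-2r^2$. It is strictly concave, and its maximizer is $\rho_*=\rho(1,q)$, the solution of $\rho_*=q\psi(\rho_*)$.

Put $s=t^2$. Differentiating $\rho=sk_q(\rho)$ for $s<1$ gives $k_q^2=(k_q-\rho k_q')\,d\rho/ds$. Hence

$$8\int_0^1\kappa\,dt=4\int_0^{\rho_*}(k_q-rk_q')\,dr=8\int_0^{\rho_*}k_q\,dr-4\rho_*^2=4q\Psi(\rho_*)-2\rho_*^2=\xi(q).$$

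The series of $\psi$ is even, with nonnegative coefficients summing to one. Iterating $r\mapsto q\psi(r)$ from zero gives odd series in $q$ whose coefficients are nonnegative, increase with the iteration, and sum to at most one. So $\rho_*(q)$ is an odd series with nonnegative coefficients, and so is $\xi'=4\Psi(\rho_*)$. The endpoint values follow from $\rho_*(1)=1$ and $\Psi(1)=3/4$. In particular, $Z$ exists.

Dropping terms of total coefficient mass $\eta$ changes $\mathbb E\max Z/m$ by at most $\sqrt{2\eta\ln2}$. Thus $P_*$ exists and is the limit of (T5) over truncations of $\xi$.

For $\nu\equiv1$, the Cole–Hopf transform evaluates the Parisi functional as $\xi(1)/2+\ln(2\Phi(\sqrt{\xi'(1)}))$. This gives the upper bound in (6). The lower bound follows from the Sudakov–Fernique inequality, since $\xi(q)\le q^2$ with equality at $q=1$. □

### D.3 Stability of the Margin

Call $(x,y)$ an *$\eta$-pair for $(A,v)$* if

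$$\|x\|=1,\qquad y\in S_v,\qquad\operatorname{dist}(Ax,C_v)\le\eta\sqrt m,\qquad\|A^\top y\|\le\eta\sqrt m.$$

**Lemma 4.** *For Gaussian $A$, almost surely $\nabla M_v(A)=yx^\top$ for an $(|M_v|/\sqrt m)$-pair $(x,y)$.*

*Proof.* Suppose $D_v=R_v=0$. Then there are $y\in S_v$ and a unit $x$ with $A^\top y=0$ and $Ax\in C_v$, so $y$ and $Ax$ have disjoint supports. For rows in general position, $y$ has at least $p+1$ nonzero entries and $Ax$ has at most $p-1$ zeros. This case therefore has probability zero. Now take a differentiability point of $M_v$.

If $D_v>0$, let $y$ be a minimizer and set $x=A^\top y/D_v$. The function $B\mapsto\|B^\top y\|$ touches $M_v$ from above at $A$, so the gradient is $yx^\top$. Moreover, $y$ minimizes $\|A^\top y\|^2-D_v^2\|y\|^2$ over the self-dual cone $C_v$. This gives $Ax-D_vy\in C_v$.

If $R_v>0$, let $x$ be a minimizer and set $y=\Pi_v(-Ax)/R_v$. The function $B\mapsto-\operatorname{dist}(Bx,C_v)$ touches $M_v$ from below, so the gradient is again $yx^\top$. Stationarity on the sphere gives $A^\top y=-R_vx$. □

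**Lemma 5.** *For every $\delta>0$ there are $\eta,c>0$ such that, if $|p/m-\frac12|\le\eta$ and $m$ is large, the following holds for each fixed $v$ with probability at least $1-e^{-cm}$. Any two $\eta$-pairs for $(A,v)$ satisfy $\|x-x'\|+\|y-y'\|\le\delta$.*

*Proof.* Take $v=\mathbf 1$ and fix a small $a>0$.

**Step 1: Control the dual vectors.** Let $\ell(y)=\sqrt{\pi/m}\,\langle y,\mathbf 1\rangle$ and $T=\{y\in S_v:|\ell(y)-1|\ge a\}$. For Gaussian $g$, put $\hat g=g_+/\|g_+\|$. Then $\ell(\hat g)\to1$ and $\|g_+\|^2/m\to\frac12$. Every $y\in S_v$ satisfies

$$\langle g,y\rangle\le\|g_+\|\big(1-\tfrac12\|y-\hat g\|^2\big).$$

It follows that $\mathrm w(T)\le\sqrt{m/2}\,(1-a^2/(2\pi)+o(1))$. For small $\eta$, (T2) and concentration give $\min_T\|A^\top y\|\ge a^2\sqrt m/10$, except with exponentially small probability.

Suppose $y,y'\in S_v$ both have $\|A^\top\cdot\|\le a^2\sqrt m/20$. Since $\|y+y'\|\ge\sqrt2$, both vectors and their normalized sum lie outside $T$. Linearity of $\ell$ gives $2(1-a)\le(1+a)\|y+y'\|$. By the parallelogram law, $\|y-y'\|\le4\sqrt a$.

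**Step 2: Control the primal vectors.** Couple $A$ with an $m\times(m-p)$ Gaussian matrix $B$ such that $\ker B^\top=\operatorname{range}A$. Except with exponentially small probability, $\|B\|_{\rm op}\le2\sqrt m$ and the singular values of $A$ lie in $[\sqrt m/4,2\sqrt m]$.

For an $\eta$-pair, put $s=\Pi_v(Ax)$. Then $\sqrt m/5\le\|s\|\le2\sqrt m$ and $\|B^\top s\|/\|s\|\le10\eta\sqrt m$. If $\eta\le a^2/200$, Step 1 applied to $B$ puts $s/\|s\|$ and $s'/\|s'\|$ within $4\sqrt a$ of each other. Hence

$$\Big\|A\Big(\frac x{\|s\|}-\frac{x'}{\|s'\|}\Big)\Big\|\le4\sqrt a+10\eta.$$

The singular value bounds now give $\|x-x'\|\le16(4\sqrt a+10\eta)$. Choose $a$ small enough. □

### D.4 Overlaps of Two Correlated Problems

Let $0<\varepsilon<1$, $p=(1-\varepsilon)m/2+o(m)$ and $\Delta=\lambda(\varepsilon)/\sqrt8$.

**Lemma 6.** *Fix $\delta>0$. With probability tending to one, uniformly in $t,u,v$, there are $(\Delta+\delta)$-pairs $(x,y)$ for $(A,u)$ and $(x',y')$ for $(A_t,v)$ such that*
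$$|\langle x,x'\rangle\langle y,y'\rangle-\kappa(t,q_{uv})|\le\delta.$$

*Proof.* By compactness, it suffices to treat sequences along which $t$ converges and $q_{uv}\to q$.

**Step 1: Define the iteration.** Put $\alpha=p/m$, $\bar A=A/\sqrt m$, $x^0=\alpha^{-1/2}\mathbf 1$ and $y^{-1}=0$. Iterate

$$r^i=\bar Ax^i-\sqrt{2\alpha}\,y^{i-1},\qquad y^i=\Pi_u(-r^i),\qquad x^{i+1}=\sqrt{2/\alpha}\,\big(\bar A^\top y^i+\tfrac12x^i\big).\tag{D.1}$$

Run the same recursion for $(A_t,v)$, marking its iterates with primes.

The two runs, performed consecutively for finitely many steps, form one instance of (T4) with $B=[A,A']/\sqrt m$. Let $Jx=(x,0)$ in the first run and $Jx=(tx,\sqrt{1-t^2}\,x)$ in the second. Start each run with the constant map $e=Jx^0$, and then use $e(h)=\sqrt{2/\alpha}\,JJ^\top h$. Take $g(r)=\Pi_u(-r)$ in the first run and $g(r)=\Pi_v(-r)$ in the second. The coefficients are $\mathsf d=-\frac12$ and $\mathsf b=\sqrt{2\alpha}$, except that $\mathsf b=0$ at each start. This reproduces (D.1).

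**Step 2: Compute the overlaps.** For Gaussian vectors $g,g'$ with coordinate correlation $r$,

$$\tfrac1m\mathbb E\langle\Pi_u(g),\Pi_v(g')\rangle=\tfrac12k_{q_{uv}}(r).$$

The limits required in (T4) therefore exist. State evolution gives $\|x^i\|^2/m\to1$, $\|r^i\|^2/m\to1$ and $\|y^i\|^2/m\to\frac12$.

Let $\rho_i=\lim\langle r^i,r'^i\rangle/m$. The cosine of $y^i,y'^i$ tends to $k_q(\rho_i)$, the cosine of $x^{i+1},x'^{i+1}$ tends to $tk_q(\rho_i)$, and $\rho_{i+1}=t^2k_q(\rho_i)$. As $i\to\infty$, the product of the two cosines tends to $\kappa(t,q)$.

**Step 3: Bound the residuals.** Within one run, $c_i=\lim\langle x^i,x^{i+1}\rangle/m$ obeys $c_{i+1}=k_1(c_i)$. Thus $c_i\to\rho(1,1)=1$, so consecutive $x$-iterates become parallel. The same holds for the $y$-iterates. From (D.1),

$$\bar Ax^i=\Pi_u(r^i)-y^i+\sqrt{2\alpha}\,y^{i-1},\qquad\bar A^\top y^i=\sqrt{\alpha/2}\,x^{i+1}-\tfrac12x^i.$$

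Let $m\to\infty$ and then $i\to\infty$. Both $\|\bar Ax^i-\Pi_u(r^i)\|/\|x^i\|$ and $\|\bar A^\top y^i\|/\|y^i\|$ tend to $(1-\sqrt{1-\varepsilon})/\sqrt2=\Delta$. The normalized iterates at a large fixed $i$ are the required pairs. □

### D.5 Response of One Client

*Proof of Lemma 2.* **Step 1: Determine the mean.** By (T1), $D_v=0$ w.h.p. Since $R_v\ge\min_{\|x\|=1}\max_{y\in S_v}(-y^\top Ax)$, (T2) gives $\mathbb ER_v\ge(\Delta-o(1))\sqrt m$. Lemma 6 gives the matching upper bound in probability. Both $R_v$ and $M_v$ have variance at most one, so (a) follows.

**Step 2: Obtain an exponential overlap bound.** Put $\delta'=\delta/17$ and

$$\Gamma_t(v,u)=\langle\nabla M_v(A_t),\nabla M_u(A)\rangle\in[-1,1].$$

Take $\eta$ from Lemma 5 with accuracy $\delta'/4$. Set $\varepsilon_1=\eta/2$, so that $\Delta<\eta/2$.

Consider the set of $(A,A')$ for which $(A,u)$ and $(A_t,v)$ admit $(\eta/2)$-pairs whose overlap product is within $\delta'/2$ of $\kappa(t,q_{uv})$. By Lemma 6, this set has probability at least $\frac12$ for large $m$. By isoperimetry, its Frobenius neighborhood of radius $\eta\sqrt m/2$ has probability at least $1-e^{-\eta^2m/8}$. Under a perturbation of that size, the same vectors remain $\eta$-pairs.

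By (a), concentration and Lemma 4, the two gradients also come from $\eta$-pairs, except with exponentially small probability. Lemma 5 then shows that, for some $c=c(\delta)>0$ and all large $m$,

$$\sup_{t,u,v}\mathbb P(\mathcal B_{t,v,u})\le e^{-cm},\qquad\mathcal B_{t,v,u}=\{|\Gamma_t(v,u)-\kappa(t,q_{uv})|>\delta'\}.\tag{D.2}$$

**Step 3: Transfer the bound to Gibbs samples.** Let $\langle\cdot\rangle_0$ be the Gibbs average for $U$ alone, which is independent of $(A,A')$. Jensen's inequality gives $\langle e^{bF}\rangle_0^{-2}\le\langle e^{-2bF}\rangle_0$. With a third sample $v'$,

$$\mathbb E\langle\mathbb 1_{\mathcal B_{t,v,u}}\rangle\le\mathbb E\big\langle\mathbb 1_{\mathcal B_{t,v,u}}\,e^{b(F(v)+F(u)-2F(v'))}\big\rangle_0\le e^{-cm/2+128b^2m}.$$

The last step uses Cauchy–Schwarz, (D.2), and the fact that $F(v)+F(u)-2F(v')$ is centered and $4\sqrt{8m}$-Lipschitz. For $b\le b_0:=\sqrt c/32$, the bound is at most $e^{-3cm/8}$. The same argument applies to $\mathcal B_{t,v,v}$.

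**Step 4: Integrate by parts.** The Gibbs weight $G(v)$ satisfies $\nabla G(v)=bG(v)(\nabla F(v)-\langle\nabla F\rangle)$. Apply (T3) to $F(v)$ and $G(v)$, conditionally on $U$, and sum over $v$:

$$\tfrac1m\mathbb E\langle F(v)\rangle=8b\int_0^1\mathbb E\big\langle\Gamma_t(v,v)-\Gamma_t(v,u)\big\rangle\,dt.$$

By Step 3, replacing the two terms by $\kappa(t,1)$ and $\kappa(t,q_{uv})$ changes the right side by at most $16b(\delta'+2e^{-3cm/8})$. This is at most $\delta b$ for large $m$. Lemma 3 evaluates the resulting expression as $b\,\mathbb E\langle1-\xi(q_{uv})\rangle$, which proves (C.1). □
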